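# The Price of an Unknown Horizon for the Accelerated Primal-Dual Algorithm OS3X

Claude

*Autonomous unpublished manuscript*

## Abstract

On unbounded domains, the algorithm OS3X for minimizing $f(x)+g(x)+h(Kx)$ uses step sizes that depend on the number of iterations $N$. We determine what is lost, in the restricted duality gap, when its parameters are fixed in advance without knowing $N$. With exact gradients, the known-horizon bound $L_fR_X^2/N^2+L_K(R_X^2+R_Y^2)/N$, required for all radii $R_X,R_Y$, deteriorates by a factor of exact order $(1+L_f/L_K)^{1/5}$. This lower bound assumes the usual step size conditions and a matrix parameter proportional to $K$. With noisy gradients and no step size conditions, a rate $c_N/\sqrt N$ with nondecreasing $c_N$ is attainable if and only if $\sum_N 1/(Nc_N^2)<\infty$. Both obstructions are specific to the recursion, and both disappear when its proximal steps are anchored at the starting point.

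## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^p} f(x)+g(x)+h(Kx).\tag{P}$$

Here $f$ is convex with $L_f$-Lipschitz gradient, $g$ and $h$ are closed, proper and convex, and $K\in\mathbb R^{l\times p}$ satisfies $\|K\|\le L_K$. We take $L_f,L_K>0$. Vector norms are Euclidean, and $\delta_+$ is the indicator function of the nonnegative orthant.

Unbounded primal or dual domains are common, as two examples show.

**Penalized regression.** With $g=\lambda\|\cdot\|_1$ the primal domain is the whole space, and subsampling the data makes $\nabla f$ noisy.

**Linear constraints.** If $g$ imposes sign constraints and $h$ imposes $Kx=b$, both the variables and the multipliers range over unbounded sets.

For unbounded domains, Ko and Won (2019) tune their algorithm OS3X to the horizon $N$. They ask whether optimal rates can be had without this knowledge. We answer this question for their algorithm.

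### 1.1 Primal-dual formulation

Let $\mathcal Z=\mathbf{dom}\,g\times\mathbf{dom}\,h^*$ and put

$$\mathcal L(x,y)=f(x)+g(x)+\langle Kx,y\rangle-h^*(y),\qquad \mathcal G(\tilde z,z)=\mathcal L(\tilde x,y)-\mathcal L(x,\tilde y).$$

An *instance* consists of $(f,g,h,K)$ and a starting point $z^1=(x^1,y^1)\in\mathcal Z$. The $k$-th gradient has an error $\xi_k$ which, given the past, has mean zero and second moment at most $\chi^2$. For $R_X,R_Y\ge0$ define

$$\mathcal Z(R_X,R_Y)=\{z\in\mathcal Z:\|x-x^1\|\le R_X,\ \|y-y^1\|\le R_Y\}.$$

We assess the output $z^{N+1}$ of $N$ iterations by the worst-case restricted duality gap

$$\varepsilon^\chi_N(R_X,R_Y)=\sup\ \mathbb E\sup_{z\in\mathcal Z(R_X,R_Y)}\mathcal G(z^{N+1},z).$$

The outer supremum runs over all such noise and all instances, of any dimension, for which $\mathcal Z(R_X,R_Y)$ contains a saddle point. Exact gradients correspond to $\chi=0$.

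### 1.2 Optimal rate of convergence

**Deterministic setting.** When $N$ is known, OS3X attains

$$O\!\left(\frac{L_fR_X^2}{N^2}+\frac{L_K(R_X^2+R_Y^2)}{N}\right)\tag{1}$$

with parameters that do not depend on the radii. This is the gap estimate in Corollary 2 of Ko and Won (2019), and Proposition 1 below gives it for the restricted gap. In (1), $L_f$ appears neither in the $1/N$ term nor next to $R_Y$.

**Stochastic setting.** When $N$ is known and $R_X=R_Y=R$, the optimal rate is

$$O\!\left(\frac{L_fR^2}{N^2}+\frac{L_KR^2}{N}+\frac{\chi R}{\sqrt N}\right).\tag{2}$$

### 1.3 Contributions

Our lower bounds concern OS3X with predetermined parameter sequences.

1. For exact gradients, we determine up to constants the trade-off among the coefficients in bounds of the form (1) when $N$ is unknown. The constant $L_f$ must enter either the $1/N$ term or the coefficient of $R_Y^2/N^2$. Relative to (1), the loss is of exact order $(1+L_f/L_K)^{1/5}$. The lower bound requires the admissibility conditions of §3 and a matrix parameter proportional to $K$.
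2. For noisy gradients and arbitrary step sizes, we prove a summability condition on the errors at all horizons, with a matching upper bound. A loss of $\sqrt{\log N}\log\log N$ relative to (2) is attainable. A loss of $\sqrt{\log N\log\log N}$ is not.
3. With noise, the optimal rate is also unattainable in the perturbed gap used by Ko and Won. There we prove a loss of order at least $(\log N)^{1/4}$ over the horizons up to $N$. We do not claim that this exponent is sharp.

## 2 Related works

OS3X extends the accelerated primal-dual method of Chen et al. (2014), which builds on Chambolle and Pock (2011) and also uses the horizon on unbounded domains. Zhao and Cevher (2018) treat (P) without the horizon, at the cost of a factor $\log N$ and without acceleration in $L_f$. Ji and Lan (2026) obtain horizon-free stochastic rates with a different, adaptive method for problems without the term $h(Kx)$.

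The lower bound $L_KR_XR_Y/N$ is classical (Nemirovsky, 1992; Ouyang and Xu, 2021), and the chain in Supplement B is the standard device behind such bounds. Bounds that hold for all algorithms cannot show an unbounded price for the horizon, because restarting from $z^1$ with doubled horizons loses only a constant. The new element in our deterministic example is a sign constraint that lets the multiplier overshoot and then prevents its return.

Orabona and Pál (2018) showed that online mirror descent with varying step sizes can have poor regret on unbounded domains. Dual averaging (Nesterov, 2009) and the stabilization of Fang et al. (2022) avoid this, and our anchored variant applies their idea. The cost of an unknown horizon has also been studied for last iterates of stochastic gradient methods (Jain et al., 2019; Peng et al., 2026) and for gradient norms (Vernimmen and Glineur, 2026). Our stochastic lower bound covers every choice of averaging weights in OS3X. The matching upper bound uses the classical idea of square-summable steps; see, e.g., Sebbouh et al. (2021).

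## 3 Algorithm OS3X

Starting from $\tilde z^0=\tilde z^1=z^1$, the algorithm computes

$$
\begin{aligned}
\tilde y^{k+1}&=\mathbf{prox}_{\sigma_kh^*}\big(\tilde y^k+\sigma_kK(\tilde x^k+\theta_k(\tilde x^k-\tilde x^{k-1}))\big),\\
\tilde v^{k+1}&=K^T\tilde y^{k+1}+B^T\big(\tilde y^{k+1}-\tilde y^k-\theta_k(\tilde y^k-\tilde y^{k-1})\big),\\
\tilde x^{k+1}&=\mathbf{prox}_{\tau_kg}\big(\tilde x^k-\tau_k(\nabla f(x^k_{md})+\xi_k+\tilde v^{k+1})\big),\\
z^{k+1}&=(1-\rho_k)z^k+\rho_k\tilde z^{k+1},
\end{aligned}\tag{3}
$$

where $x^k_{md}=(1-\rho_k)x^k+\rho_k\tilde x^k$.

A *horizon-free schedule* is a deterministic infinite sequence of parameters $\rho_k\in(0,1]$, $\theta_k\ge0$ and $\tau_k,\sigma_k>0$. It may depend on $L_f$, $L_K$, $\chi$ and prior estimates of the radii, but not otherwise on the instance. Since $\theta_1$ has no effect, we set $\theta_1=0$. Write

$$T_k=\sum_{j\le k}\tau_j,\qquad S_k=\sum_{j\le k}\sigma_j.$$

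**Choice of the matrix parameter.** Our upper bounds use $B=0$. The deterministic lower bound allows $B=\omega K$ for any fixed real $\omega$, which covers the choices tested by Ko and Won.

**Choice of the relaxation parameters.** Given weights $\gamma_k>0$, let $\gamma_0=0$, $\Gamma_k=\sum_{j\le k}\gamma_j$, and

$$\rho_k=\gamma_k/\Gamma_k,\qquad\theta_k=\gamma_{k-1}/\gamma_k.\tag{4}$$

Put $\alpha_k=\gamma_k/\tau_k$, $\beta_k=\gamma_k/\sigma_k$ and $\alpha_0=\beta_0=0$. A schedule is *admissible* if it has the form (4), the sequences $\alpha_k$ and $\beta_k$ are nondecreasing, and

$$L_f\rho_k\tau_k+L_K^2\tau_k\sigma_k\le1.\tag{5}$$

**Remark 1.** The hypotheses of each of Theorems 1–4 of Ko and Won (2019) imply admissibility. Condition (4) is their (15a) with $\rho_1=1$. Monotonicity follows from their (16) or (20), and (5) follows from their (15b) or (28).

**Choice of the step sizes.** Fix $C_X,C_Y,R>0$.

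1) *Deterministic, constant ratio:*

$$\gamma_k=\tau_k=\frac1{16}\min\Big\{\frac k{L_f},\frac1{C_X}\Big\},\qquad\sigma_k=\frac{C_X^2}{L_K^2}\tau_k.\tag{6}$$

2) *Deterministic, two phases:* take $\gamma_k,\tau_k$ as in (6), and

$$\sigma_k=\max\Big\{\frac1{16C_Y},\frac{C_X^2}{L_K^2}\tau_k\Big\}.\tag{7}$$

3) *Stochastic:* for a target error sequence $\phi_k>0$,

$$\gamma_k=\tau_k=\sigma_k=\frac1{16}\min\Big\{\frac k{L_f},\frac1{L_K},\frac{R^2}{k\phi_k}\Big\}.\tag{8}$$

4) *Benchmark:* for integers $n_k\ge k$,

$$\gamma_k=k,\qquad\tau_k=\frac{k}{16(L_f+n_kC_X+n_k^{3/2}\chi/R)},\qquad\sigma_k=\frac k{16n_kC_Y}.\tag{9}$$

The *anchored variant* of (3) replaces the leading terms $\tilde x^k$ and $\tilde y^k$ inside the proximity operators by

$$x^1+\frac{\alpha_{k-1}}{\alpha_k}(\tilde x^k-x^1)\qquad\text{and}\qquad y^1+\frac{\beta_{k-1}}{\beta_k}(\tilde y^k-y^1).$$

## 4 Convergence analysis

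We first record the benchmark against which horizon-free schedules are measured.

**Proposition 1.** *Let $B=0$ and $C_XC_Y\ge L_K^2$, and use (4) and (9). Run either (3) with $n_k=N$, or the anchored variant with $n_k=k$. Then*

$$\varepsilon_N^\chi(R_X,R_Y)\le17\left(\frac{L_fR_X^2}{N^2}+\frac{C_XR_X^2+C_YR_Y^2}{N}+\frac{\chi(R+R_X^2/R)}{\sqrt N}\right).\tag{10}$$

Thus the anchored variant attains (1) and (2) without the horizon. In §4.1 and §4.2 we study the original recursion (3).

### 4.1 Deterministic setting

Consider guarantees of the form

$$\varepsilon^0_N(R_X,R_Y)\le\frac{A_XR_X^2+A_YR_Y^2}{N^2}+\frac{C_XR_X^2+C_YR_Y^2}{N}\quad\text{for all }N\ge1,\ R_X,R_Y\ge0,\tag{11}$$

with $A_X,A_Y\ge0$ and $C_X,C_Y>0$. With a known horizon, the single condition $C_XC_Y\ge L_K^2$ permits $A_X=L_f$ and $A_Y=0$, up to a constant factor. Without the horizon, a second condition appears.

#### 4.1.1 Lower bound

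**Theorem 1.** *Let $B=\omega K$. If an admissible horizon-free schedule satisfies (11), then*

$$C_XC_Y\ge\frac{L_K^2}{64}\qquad\text{and}\qquad\max\Big\{\frac{C_X^3C_Y^2}{L_K^4},\frac{A_YC_X^2}{L_K^2}\Big\}\ge c_\omega L_f,$$

*where $c_\omega=2^{-20}(5+10|\omega|)^{-3/2}$.*

The conclusion holds however large $A_X$ is.

#### 4.1.2 Upper bound

**Theorem 2.** *Let $B=0$, $A_X=L_f$ and $C_XC_Y\ge L_K^2$, and use (4).*

*(a) If $A_YC_X^2\ge L_fL_K^2$, then schedule (6) is admissible and satisfies (11) with the right side multiplied by $16$.*

*(b) If $C_X^3C_Y^2\ge L_fL_K^4$, then schedule (7) is admissible and satisfies (11) with $A_Y=0$ and the right side multiplied by $320$.*

**Corollary 1.** *Let $\Pi$ be the infimum of the factors for which some admissible horizon-free schedule with $B=0$ satisfies*

$$\varepsilon_N^0(R_X,R_Y)\le\Pi\left(\frac{L_fR_X^2}{N^2}+\frac{L_K(R_X^2+R_Y^2)}N\right)\quad\text{for all }N,R_X,R_Y.$$

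*Then $\Pi=\Theta\big((1+L_f/L_K)^{1/5}\big)$, with absolute constants.*

For the lower bound, Theorem 1 gives $\Pi\ge1/8$ and $\Pi^5\ge c_0L_f/L_K$. For the upper bound, apply Theorem 2(b) with $C_X=C_Y=L_K(1+L_f/L_K)^{1/5}$.

**Remark 2.** If $L_f$ is allowed to multiply $R_X^2+R_Y^2$, there is no loss: take $C_X=C_Y=L_K$ and $A_Y=L_f$ in Theorem 2(a). Theorem 1 shows that $A_Y$ must be at least of order $L_f$ when $C_X,C_Y=O(L_K)$ and $L_f/L_K$ is large.

### 4.2 Stochastic setting

Here $\chi,R>0$. The schedule may depend on both, and the lower bounds do not assume admissibility.

#### 4.2.1 Restricted gap

**Theorem 3.** *For every horizon-free schedule and every $B$,*

$$\sum_{N=1}^\infty\left(\frac{\chi R}{N\,\varepsilon_N^\chi(R,0)}\right)^2\le576.$$

The rate $\chi R/\sqrt N$ would turn the left side into the harmonic series, so it is unattainable. The next theorem is a converse.

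**Theorem 4.** *Suppose that $N\phi_N$ is nondecreasing and $\sum_N(\chi R/(N\phi_N))^2\le1$. With $B=0$, (4) and (8),*

$$\varepsilon_N^\chi(R,R)\le36\left(\frac{L_fR^2}{N^2}+\frac{L_KR^2}N+\phi_N\right)\quad\text{for all }N\ge1.$$

Since $\varepsilon_N^\chi(R,R)\ge\varepsilon_N^\chi(R,0)$, taking $\phi_N$ proportional to $c_N/\sqrt N$ gives the following.

**Corollary 2.** *Let $c_N>0$ be nondecreasing. Some horizon-free schedule achieves $\varepsilon_N^\chi(R,R)=O(c_N/\sqrt N)$ if and only if $\sum_N1/(Nc_N^2)<\infty$.*

The dependence on the dual radius suffers a polynomial loss.

**Proposition 2.** *For every horizon-free schedule with $B=0$, and all $N$ and $R_Y>0$,*

$$\varepsilon_N^0(0,R_Y)\,\varepsilon_N^\chi(R,0)\ge\frac{(\rho_1\tau_1L_K\chi R_Y)^2}{48N}.$$

Hence such a schedule cannot both have $\varepsilon_N^\chi(R,0)\to0$ and keep the $O(1/N)$ coefficient of $R_Y^2$ in (10).

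#### 4.2.2 Perturbed gap

Following Monteiro and Svaiter (2011), Ko and Won use

$$\tilde{\mathcal G}(\tilde z,v)=\sup_{z\in\mathcal Z}\{\mathcal G(\tilde z,z)-\langle v,\tilde z-z\rangle\}.$$

With a known horizon, they make both $\mathbb E\|v\|$ and $\mathbb E\tilde{\mathcal G}$ of order $1/\sqrt N$. No horizon-free schedule does this uniformly over instances.

**Theorem 5.** *Fix a horizon-free schedule, any $B$, and $M\ge2$. Suppose that for every $N\le M$, every instance with a saddle point in $\mathcal Z(R,0)$ and all noise of level $\chi$, some random $v$ satisfies*

$$\mathbb E\big[R\|v\|+\tilde{\mathcal G}(z^{N+1},v)\big]\le\Pi\chi R/\sqrt N.$$

*Then $\Pi\ge c(\log M)^{1/4}$ for an absolute constant $c>0$.*

### 4.3 Outline of the proofs

Theorem 1 rests on the following proposition, which shows that the first $k$ step sizes limit the asymptotic error.

**Proposition 3.** *Let $B=\omega K$ and $\kappa=(5+10|\omega|)^{-1/2}$. For an admissible horizon-free schedule with $\Gamma_N\to\infty$, every $k\ge1$ and every $R>0$,*

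$$\liminf_{N\to\infty}\frac{N\varepsilon_N^0(R,0)}{R^2}\ge\frac{\kappa L_K}{16}\min\Big\{L_KS_k,\sqrt{S_k/T_k}\Big\}.$$

A large $L_f$ forces the early primal steps to be short, while accuracy at small horizons forces the early dual steps to be long. A constraint violation therefore persists and drives the multiplier far from its optimal value, like integrator windup in control. In our example this displacement is still present at time $N$.

Theorem 3 uses a related fact: the weight of a given stochastic gradient in the output never decreases with $N$. Hardy's inequality turns this into a constraint across all horizons.

The upper bounds follow from one energy inequality. The Supplementary Material contains complete proofs.

## 5 Discussion

Within the stated parameter classes, tuning alone cannot remove the horizon from OS3X without loss. The loss is polynomial in $L_f/L_K$ for the deterministic guarantee (1), and slightly larger than $\sqrt{\log N}$ for the stochastic rate (2). Anchoring removes both losses at the cost of storing $z^1$.

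Three questions remain. Theorem 1 does not cover inadmissible schedules, such as those with very large $\theta_k$, or matrices $B$ unrelated to $K$. The correct exponent in Theorem 5 is not determined here. Finally, none of our lower bounds applies to step sizes chosen from the observed iterates.

# Supplementary Material

## A Upper bounds

**Lemma A.1.** *Let $B=0$. Suppose that for $k\le N$ the parameters are admissible, with the left side of (5) at most $1/6$. Then for all $z\in\mathcal Z$,*

$$
\begin{aligned}
\Gamma_N\mathcal G(z^{N+1},z)+\frac{\alpha_N}2\|x-\tilde x^{N+1}\|^2
\le{}&\frac12\sum_{k\le N}\Big[(\alpha_k-\alpha_{k-1})\|x-\tilde x^k\|^2+(\beta_k-\beta_{k-1})\|y-\tilde y^k\|^2\Big]\\
&+\sum_{k\le N}\gamma_k\big(3\tau_k\|\xi_k\|^2+\langle\xi_k,x-\tilde x^k\rangle\big).
\end{aligned}
$$

*If also $\alpha_k\le3\alpha_{k-1}$ for $k\ge2$, the anchored variant satisfies the same inequality with $x^1,y^1$ in place of $\tilde x^k,\tilde y^k$ in the first sum.*

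*Proof.* The argument follows Chen et al. (2014). Put $d_k=\tilde x^{k+1}-\tilde x^k$ and $e_k=\tilde y^{k+1}-\tilde y^k$. Proposition 1 of Ko and Won (2019), multiplied by $\gamma_k$, states that

$$
\begin{aligned}
\Gamma_k\mathcal G(z^{k+1},z)-\Gamma_{k-1}\mathcal G(z^k,z)\le\gamma_k\Big[&\langle\nabla f(x^k_{md}),\tilde x^{k+1}-x\rangle+\tfrac12\rho_kL_f\|d_k\|^2+g(\tilde x^{k+1})-g(x)\\
&+h^*(\tilde y^{k+1})-h^*(y)+\langle K\tilde x^{k+1},y\rangle-\langle Kx,\tilde y^{k+1}\rangle\Big].
\end{aligned}
$$

By the optimality conditions of the two proximal steps, the right side is at most

$$
\begin{aligned}
&\tfrac{\alpha_k}2\big(\|x-\tilde x^k\|^2-\|x-\tilde x^{k+1}\|^2-\|d_k\|^2\big)+\tfrac{\beta_k}2\big(\|y-\tilde y^k\|^2-\|y-\tilde y^{k+1}\|^2-\|e_k\|^2\big)\\
&\quad-\gamma_k\langle Kd_k,\tilde y^{k+1}-y\rangle+\gamma_{k-1}\langle Kd_{k-1},\tilde y^k-y\rangle+\gamma_{k-1}\langle Kd_{k-1},e_k\rangle\\
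&\quad+\tfrac12\gamma_k\rho_kL_f\|d_k\|^2-\gamma_k\langle\xi_k,d_k\rangle+\gamma_k\langle\xi_k,x-\tilde x^k\rangle.
\end{aligned}
$$

Sum over $k\le N$. The first two terms of the second line telescope. Apply

$$\gamma_j\langle Kd_j,e\rangle\le\tfrac12\alpha_jL_K^2\tau_j\sigma_j\|d_j\|^2+\tfrac12\beta_j\|e\|^2$$

with $e=e_{j+1}$ for $j<N$, and with $e=y-\tilde y^{N+1}$ for $j=N$. The resulting terms in $\|e\|^2$ are absorbed by the first line. Also,

$$-\gamma_k\langle\xi_k,d_k\rangle\le\alpha_k\|d_k\|^2/12+3\gamma_k\tau_k\|\xi_k\|^2.$$

The positive multiples of $\|d_k\|^2$ now total at most $\alpha_k\|d_k\|^2/6$, and the first line absorbs them too. This proves the first claim.

For the anchored center $c$, the function $\alpha_k\|\cdot-c\|^2$ differs by a constant from

$$\alpha_{k-1}\|\cdot-\tilde x^k\|^2+(\alpha_k-\alpha_{k-1})\|\cdot-x^1\|^2.$$

The primal part of the first line is therefore replaced by a quantity at most

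$$\tfrac12\big[\alpha_{k-1}\|x-\tilde x^k\|^2+(\alpha_k-\alpha_{k-1})\|x-x^1\|^2-\alpha_k\|x-\tilde x^{k+1}\|^2\big]-\tfrac16\alpha_k\|d_k\|^2.$$

Here we use $\alpha_{k-1}\ge\alpha_k/3$ for $k\ge2$, and $c=\tilde x^1$ for $k=1$. The dual part changes in the same way and retains $-\beta_{k-1}\|e_k\|^2/2$. These negative terms suffice for the same absorptions. ∎

Write $x-\tilde x^k=(x-x^1)+(x^1-\tilde x^k)$. Since the $\xi_k$ are martingale differences, the last sum in Lemma A.1 has expected supremum over $\|x-x^1\|\le R_X$ at most

$$3\chi^2\sum_{k\le N}\gamma_k\tau_k+\chi R_X\Big(\sum_{k\le N}\gamma_k^2\Big)^{1/2}.\tag{12}$$

We next check the hypotheses of the lemma for the schedules of §3. In (6)–(9), $\gamma_k/k$ is nonincreasing. Hence

$$\Gamma_k\ge k\gamma_k/2,\qquad\rho_k\le2/k,\tag{13}$$

and $L_f\rho_k\tau_k\le1/8$. Moreover $L_K^2\tau_k\sigma_k\le1/256$, where (7) and (9) use $C_XC_Y\ge L_K^2$. The sequences $\alpha_k,\beta_k$ are nondecreasing in every case used below. For (9) with $n_k=k$ we also have $\alpha_k\le2^{3/2}\alpha_{k-1}$ for $k\ge2$. So the lemma applies.

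**Proof of Proposition 1.** In both cases, the first sum in Lemma A.1 contributes at most $(\alpha_NR_X^2+\beta_NR_Y^2)/2$. The quantity (12) is at most $\chi N^{3/2}(3R/16+R_X)$. Divide by $\Gamma_N\ge N^2/2$ and use $2R_X\le R+R_X^2/R$. ∎

**Proof of Theorem 4.** Here $\alpha_k=\beta_k=1$ and $\chi^2\sum_k\tau_k^2\le R^2/256$. Lemma A.1 and (12) give

$$T_N\varepsilon_N^\chi(R,R)\le(1+3/256+1/16)R^2\le1.1R^2.$$

Now use $T_N\ge N\tau_N/2$ and (8). ∎

**Proof of Theorem 2.** Here $\alpha_k=1$ and $\theta_k\le1$. Put $\bar\beta=L_K^2/C_X^2$.

(a) We have $\beta_k=\bar\beta$, so Lemma A.1 and (13) give

$$\varepsilon_N^0(R_X,R_Y)\le16\Big(\frac{L_f}{N^2}+\frac{C_X}N\Big)(R_X^2+\bar\beta R_Y^2).$$

The hypotheses say that $\bar\beta L_f\le A_Y$ and $\bar\beta C_X\le C_Y$.

(b) Now $\beta_k=\min\{16C_Y\tau_k,\bar\beta\}$. Let $m\ge0$ be the number of indices $k\ge1$ with $\beta_k<\bar\beta$. Since $C_Y/C_X\ge\bar\beta$, we have $m\le L_f\bar\beta/C_Y$. For $k\le m$ we have $\sigma_k=1/(16C_Y)$. Therefore

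$$L_KS_m\le\frac{L_fL_K^3}{16C_X^2C_Y^2}\le\frac1{16\sqrt{\bar\beta}},\tag{14}$$

where the last step uses $C_X^3C_Y^2\ge L_fL_K^4$.

Fix $N$ and a saddle point $z^\star\in\mathcal Z(R_X,R_Y)$. Put $n=\min\{N,m+1\}$ and $X=\max_{k\le n}\|\tilde x^k-x^\star\|$. Only indices $k\le n$ contribute to the first sum in Lemma A.1.

We have $y^\star=\mathbf{prox}_{\sigma_kh^*}(y^\star+\sigma_kKx^\star)$ for each $k$. Nonexpansiveness and (14) then give, for $k\le n$,

$$\|\tilde y^k-y^\star\|\le R_Y+3L_KS_mX\le R_Y+\frac{3X}{16\sqrt{\bar\beta}}.\tag{15}$$

Apply Lemma A.1 with $z=z^\star$ at each time below $n$. Since $\mathcal G(\cdot,z^\star)\ge0$ and $\beta_N\le\bar\beta$,

$$X^2\le R_X^2+2\beta_NR_Y^2+\tfrac{18}{256}X^2.$$

Hence $X^2\le2R_X^2+4\beta_NR_Y^2$.

For $z\in\mathcal Z(R_X,R_Y)$ we have $\|y-y^\star\|\le2R_Y$. Lemma A.1 and (15) now yield

$$2T_N\mathcal G(z^{N+1},z)\le R_X^2+18\beta_NR_Y^2+\tfrac{18}{256}X^2\le2R_X^2+20\beta_NR_Y^2.$$

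Finally, (13) gives $1/T_N\le32(L_f/N^2+C_X/N)$ and $\beta_N/T_N\le2/(N\sigma_N)\le32C_Y/N$. ∎

## B Deterministic lower bounds

The hard instances in Supplements B and C have $f=0$. Appending a decoupled block that starts at its saddle point makes the constants $L_f$ and $L_K$ exact without affecting the arguments.

Admissibility implies

$$\theta_j\tau_j\le\tau_{j-1},\qquad\theta_j\sigma_j\le\sigma_{j-1}\quad(j\ge2),\qquad T_k\le k^2/L_f.\tag{16}$$

The first two inequalities restate the monotonicity of $\alpha_j$ and $\beta_j$. For the third, note that $\Gamma_k\le\alpha_kT_k$, so $\rho_k\ge\tau_k/T_k$. Then (5) gives $\tau_k^2\le T_k/L_f$, whence $\sqrt{T_k}-\sqrt{T_{k-1}}\le L_f^{-1/2}$.

### B.1 A linear feasibility problem

Fix $N$. Let $n=N+1$, $\nu=L_K/4$ and $0\le\mu\le L_K/2$. On $\mathbb R^n$ define

$$Dy=(y_1,\ y_2-y_1,\ \dots,\ y_n-y_{n-1}).$$

For $x=(u,w)\in\mathbb R^n\times\mathbb R^n$ take

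$$f=0,\qquad g(u,w)=\delta_+(u),\qquad h^*=0,\qquad K(u,w)=\mu u+\nu D^Tw.$$

Then $\|K\|\le\mu+2\nu\le L_K$, and the origin is a saddle point. Start from $u^1=a_1\mathbf 1$, $w^1=0$, $y^1=b_1\mathbf 1$, with $a_1\ge0$. Define scalar sequences by $a_0=a_1$, $b_0=b_1$ and

$$
\begin{aligned}
b_{j+1}&=b_j+\mu\sigma_j\big(a_j+\theta_j(a_j-a_{j-1})\big),\\
a_{j+1}&=\Big[a_j-\mu\tau_j\big(b_{j+1}+\omega(b_{j+1}-b_j)-\omega\theta_j(b_j-b_{j-1})\big)\Big]_+.
\end{aligned}\tag{17}
$$

**Lemma B.1.** *Let $B=\omega K$ and use (4). For every $r\ge0$,*

$$\sup_{\|w\|\le r}\mathcal G\big(z^{N+1},((0,w),0)\big)\ge\frac{\nu r}{\sqrt n}\cdot\frac1{\Gamma_N}\sum_{j\le N}\gamma_jb_{j+1}.$$

*Proof.* We claim that $(\tilde u^j_i,\tilde w^j_i,\tilde y^j_i)=(a_j,0,b_j)$ whenever $j\le k\le i\le n$. This holds for $k=1$. Assume it for some $k$.

Since $(D^Tw)_i=w_i-w_{i+1}$, with $w_{n+1}=0$, the dual update gives $\tilde y_i^{k+1}=b_{k+1}$ for $i\ge k$. The primal update then gives $\tilde u_i^{k+1}=a_{k+1}$ for $i\ge k$. For $i\ge k+1$ and $j\le k+1$ we have $(D\tilde y^j)_i=0$, so $\tilde w_i^{k+1}=0$. This proves the claim.

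Thus $y_n^{N+1}=\Gamma_N^{-1}\sum_{j\le N}\gamma_jb_{j+1}$. The supremum in the lemma equals $\nu r\|Dy^{N+1}\|$. The coordinates of $Dy$ sum to $y_n$, so $\|Dy\|\ge y_n/\sqrt n$. ∎

**Lemma B.2.** *Let the schedule be admissible, $a_1=1$, $b_1=0$, and $\mu^2T_kS_k\le\kappa^2$. Then $b_j\ge0$ for all $j$, and $b_j\ge\mu S_k/2$ for all $j\ge k+2$.*

*Proof.* We first show that $|a_j-1|\le1/2$ for $j\le k+1$. Suppose this holds up to some index $j\le k$. By (16),

$$\sum_{i\le j}|b_{i+1}-b_i|\le\mu\sum_{i\le j}\big(\tfrac32\sigma_i+\theta_i\sigma_i\big)\le\tfrac52\mu S_k.$$

This bounds each $|b_{i+1}|$ and each increment with $i\le j$. Using (16) again,

$$|a_{j+1}-1|\le\sum_{i\le j}|a_{i+1}-a_i|\le\tfrac52(1+2|\omega|)\mu^2T_kS_k\le\tfrac12,$$

which completes the induction.

Next put $\pi_i=\sigma_i+\theta_i\sigma_i-\theta_{i+1}\sigma_{i+1}$, which is nonnegative by (16). Summation by parts in (17) gives, for every $j\ge1$,

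$$b_{j+1}=\mu\sum_{i\le j}\pi_ia_i+\mu\theta_{j+1}\sigma_{j+1}a_j.$$

The projection in (17) makes every $a_i$ nonnegative, so $b_{j+1}\ge0$. For $j\ge k+1$,

$$b_{j+1}\ge\frac\mu2\sum_{i\le k+1}\pi_i=\frac\mu2\big(S_{k+1}-\theta_{k+2}\sigma_{k+2}\big)\ge\frac\mu2S_k.\qquad∎$$

**Proof of Proposition 3.** Take $a_1=1$, $b_1=0$, $r=\sqrt n$, and

$$\mu=\kappa\min\{L_K,(T_kS_k)^{-1/2}\}\le L_K/2.$$

The comparison points in Lemma B.1, including the origin, lie in $\mathcal Z(\sqrt{2n},0)$. The recursion is positively homogeneous in the starting point, and the gap is homogeneous of degree two. Rescaling gives

$$\frac{\varepsilon_N^0(R,0)}{R^2}\ge\frac{\nu}{2(N+1)}\cdot\frac1{\Gamma_N}\sum_{j\le N}\gamma_jb_{j+1}.$$

The sequence (17) does not depend on $N$. Since $\Gamma_N\to\infty$, Lemma B.2 shows that the weighted mean has limit inferior at least $\mu S_k/2$. Substituting $\mu$ and $\nu$ finishes the proof. ∎

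### B.2 Proof of Theorem 1

*Step 1: the product bound.* Apply Lemma B.1 with $\mu=0$, $a_1=0$, $b_1=R_Y/\sqrt n$ and $r=R_X$. It gives

$$\varepsilon_N^0(R_X,R_Y)\ge\frac{L_KR_XR_Y}{4(N+1)}.$$

Multiply (11) by $N$ and let $N\to\infty$. We get $C_XR_X^2+C_YR_Y^2\ge L_KR_XR_Y/4$ for all radii, so $C_XC_Y\ge L_K^2/64$.

*Step 2: the dual steps are long.* Take the scalar instance

$$f=g=0,\qquad K=0,\qquad h^*(y)=\lambda y+\delta_+(y),\qquad z^1=(0,1).$$

The origin is a saddle point, $\tilde y^{k+1}=[1-\lambda S_k]_+$, and $\mathcal G(z^{N+1},0)=\lambda y^{N+1}$. Choosing $\lambda=1/(2S_N)$ and using (11) gives

$$\frac1{4S_N}\le\frac{A_Y}{N^2}+\frac{C_Y}N.\tag{18}$$

Choosing instead $\lambda=1/(2\sigma_1)$ gives $\varepsilon_N^0(0,1)\ge\gamma_1/(4\sigma_1\Gamma_N)$. Hence (11) forces $\Gamma_N\to\infty$.

*Step 3: conclusion.* Put $Z=16C_X/(\kappa L_K)$. Proposition 3 and (11) imply

$$\min\Big\{L_KS_k,\sqrt{S_k/T_k}\Big\}\le Z\quad\text{for all }k.\tag{19}$$

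Define

$$t=\max\Big\{8C_YZ/L_K,\ \sqrt{8A_YZ/L_K}\Big\}.$$

By (18), $L_KS_k>Z$ whenever $k>t$. For $k=1$, condition (5) shows that the minimum in (19) equals $L_KS_1$. Thus $L_KS_1\le Z$, and so $t\ge1$.

Now take $k=\lfloor t\rfloor+1\le2t$. Since $L_KS_k>Z$, (19) gives $S_k\le Z^2T_k$. Together with (16),

$$\frac Z{L_K}<S_k\le Z^2T_k\le\frac{4Z^2t^2}{L_f}.$$

Therefore

$$L_f\le4ZL_Kt^2=\max\{256\,C_Y^2Z^3/L_K,\ 32A_YZ^2\}.$$

Substituting $Z$ gives the claim with $c_\omega=2^{-20}\kappa^3$. ∎

## C Stochastic lower bounds

For any schedule,

$$x^{N+1}=x^1+\sum_{j\le N}W_{N,j}(\tilde x^{j+1}-\tilde x^j),\qquad W_{N,j}=1-\prod_{k=j}^N(1-\rho_k).\tag{20}$$

Put $\eta_{N,j}=\tau_jW_{N,j}$. These numbers are positive and nondecreasing in $N$. Define

$$H_N=\sum_{j\le N}\eta_{N,j},\qquad V_N^2=R^2+\chi^2\sum_{j\le N}\eta_{N,j}^2,\qquad U_N=R^2+\sum_{k\le N}\frac{\chi^2H_k^2}{4k^2}.$$

Hardy's inequality states that $\sum_k\big(k^{-1}\sum_{j\le k}t_j\big)^2\le4\sum_jt_j^2$ for nonnegative $t_j$. For $k\le N$ we have $H_k\le\sum_{j\le k}\eta_{N,j}$, so

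$$U_N\le V_N^2.\tag{21}$$

For Theorems 3 and 5 we use the scalar instance

$$f=0,\qquad g=\lambda|\cdot|,\qquad h^*=0,\qquad K=0,\qquad z^1=(R,0),$$

with independent $\xi_j\sim\mathcal N(0,\chi^2)$. The origin is a saddle point. The dual iterates vanish, so $B$ and $\theta_k$ have no effect. By (20),

$$x^{N+1}=R-\sum_{j\le N}\eta_{N,j}(\xi_j+\lambda\zeta_j),\tag{22}$$

where $|\zeta_j|\le1$ and $\zeta_j$ depends only on $\xi_1,\dots,\xi_j$.

**Proof of Theorem 3.** The variable $Q=R-\sum_j\eta_{N,j}\xi_j$ satisfies $\mathbb EQ^2=V_N^2$ and $\mathbb EQ^4\le3V_N^4$. Hölder's inequality gives $\mathbb E|Q|\ge V_N/\sqrt3$. Since $\mathcal G(z^{N+1},0)=\lambda|x^{N+1}|$,

$$\varepsilon_N^\chi(R,0)\ge\max_{\lambda>0}\lambda\big(V_N/\sqrt3-\lambda H_N\big)=\frac{V_N^2}{12H_N}.\tag{23}$$

By (21) and $U_0=R^2$,

$$\sum_N\left(\frac{\chi R}{N\varepsilon_N^\chi(R,0)}\right)^2\le576R^2\sum_N\frac{U_N-U_{N-1}}{U_N^2}\le576R^2\sum_N\Big(\frac1{U_{N-1}}-\frac1{U_N}\Big)\le576.\qquad∎$$

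**Proof of Proposition 2.** Take the noiseless scalar instance

$$f=0,\qquad g(x)=\lambda x+\delta_+(x),\qquad h^*=\delta_+,\qquad K=-L_K,\qquad z^1=(0,R_Y).$$

The origin is a saddle point. We have $\tilde y^2=R_Y$, all $\tilde y^j\ge0$, and

$$\tilde x^{j+1}-\tilde x^j\ge\tau_j(L_K\tilde y^{j+1}-\lambda).$$

By (20), $x^{N+1}\ge\rho_1\tau_1L_KR_Y-\lambda H_N$. Since $\mathcal G(z^{N+1},0)=\lambda x^{N+1}$, optimizing over $\lambda$ gives

$$\varepsilon_N^0(0,R_Y)\ge\frac{(\rho_1\tau_1L_KR_Y)^2}{4H_N}.$$

By (23) and the Cauchy–Schwarz inequality, $\varepsilon_N^\chi(R,0)\ge\chi^2H_N/(12N)$. Multiply the two bounds. ∎

**Proof of Theorem 5.** Use the instance leading to (22). Taking $z=z^{N+1}$ and $z=0$ in the definition of $\tilde{\mathcal G}$ gives

$$\tilde{\mathcal G}(z^{N+1},v)\ge[\lambda-\|v\|]_+\,|x^{N+1}|.$$

The hypothesis therefore implies

$$\frac{\Pi\chi R}{\sqrt N}\ge\lambda\,\mathbb E\min\{R,|x^{N+1}|\}\quad\text{for all }\lambda>0,\ N\le M.\tag{24}$$

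*Step 1: a bound from each tail.* Fix $N$ and put

$$s_m=\chi\Big(\sum_{j=m}^N\eta_{N,j}^2\Big)^{1/2},\qquad t_m=\sum_{j=m}^N\eta_{N,j}.$$

Condition on $\xi_1,\dots,\xi_{m-1}$. By (22), $x^{N+1}$ lies within $\lambda t_m$ of a normal variable with standard deviation $s_m$. That variable has modulus at least $s_m/2$ with probability at least $1/2$. Choosing $\lambda=s_m/(4t_m)$ in (24) gives

$$\frac{\Pi\chi}{\sqrt N}\ge\frac{s_m}{32t_m}\quad\text{whenever }s_m\ge R.\tag{25}$$

*Step 2: $V_M$ is large.* If $s_1\ge R$, use (25) with $m=1$. If $s_1<R$, take $\lambda=R/(2H_N)$. Then $x^{N+1}\ge R/2$ with probability at least $1/2$, and (24) gives $\Pi\chi/\sqrt N\ge R/(8H_N)$.

Since $V_N\le\sqrt2\max\{R,s_1\}$, in both cases $\Pi\chi/\sqrt N\ge V_N/(46H_N)$. With (21), this gives

$$U_N-U_{N-1}\ge\frac{U_N}{(92\Pi)^2N}.$$

Use $\log(U_N/U_{N-1})\ge1-U_{N-1}/U_N$ and sum over $N\le M$. By (21),

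$$\log\frac{V_M^2}{R^2}\ge\frac{\log M}{(92\Pi)^2}.\tag{26}$$

*Step 3: a large $V_M$ forces a large $\Pi$.* Take $N=M$. Suppose that $s_1\ge2^{J-1}R$ for an integer $J$ with $1\le J\le M$. Define

$$I_0=\{j:s_j<R\},\qquad I_l=\{j:2^{l-1}R\le s_j<2^lR\}\quad(l\ge1).$$

By Cauchy–Schwarz, $\chi\sum_{j\in I_l}\eta_{M,j}\le2^lR\sqrt{|I_l|}$.

For $1\le i\le J$, let $m_i$ be the last index with $s_{m_i}\ge2^{i-1}R$. All later indices lie in $I_0\cup\dots\cup I_{i-1}$, and $\chi\eta_{M,m_i}\le s_{m_i}$. Hence

$$\frac{\chi t_{m_i}}{s_{m_i}}\le1+\sum_{l<i}2^{l-i+1}\sqrt{|I_l|}.$$

The mean of the right side over $i$ is at most

$$1+\frac2J\sum_{l<J}\sqrt{|I_l|}\le1+2\sqrt{M/J}\le3\sqrt{M/J}.$$

Applying (25) at an index $m_i$ with ratio at most this mean gives $\Pi\ge\sqrt J/96$.

*Step 4: conclusion.* Take $J=\lfloor(96\Pi)^2\rfloor+1$. If $J>M$, then $\Pi\ge\sqrt M/96$ and we are done. Otherwise Step 3 forces $s_1<2^{J-1}R$, so $V_M^2\le4^JR^2$. Then (26) yields

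$$\log M\le(92\Pi)^2\big((96\Pi)^2+1\big)\log4.$$

Since $M\ge2$, this implies $\Pi\ge c(\log M)^{1/4}$ for an absolute constant $c>0$. ∎
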